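# Sharp bounds for the number of solution components in linear fractional vector optimization via the recession cone

Claude

*Autonomous unpublished manuscript*

**Abstract** It has been conjectured that the efficient and weakly efficient solution sets of a linear fractional vector optimization problem with $m$ criteria have at most $m$ connected components. We study this question for $m\ge2$ and polyhedral constraint sets that contain no line and whose recession cone has $r\ge1$ extreme rays. The numbers of variables and constraints are arbitrary. For the weakly efficient set, the maximal number of components is $m$ if $r=1$, is $m+\lfloor m^2/2\rfloor$ if $r=2$, and is $4r-5$ if $m=2$, $r\ge3$. There is no finite bound if $m,r\ge3$. The same holds for the efficient set when $r\ne2$ or $m=2$. For $r=2$, the efficient set admits no bound if $m\ge4$, while the case $m=3$ remains undetermined. Thus the conjecture is true for $r=1$ and false for all $m,r\ge2$. If the criteria have a common denominator, both maxima are one less than the number of facets of the cyclic $m$-polytope with $m+r$ vertices.

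**Keywords** Linear fractional vector optimization · Efficient solution · Connected component · Recession cone · Upper bound theorem

**Mathematics Subject Classification** 90C29 · 90C32 · 52B05

## 1 Introduction

Linear fractional vector optimization problems (LFVOPs) arise when several ratios, such as returns or unit costs, are optimized under linear constraints [18]. Their efficient and weakly efficient solution sets are connected if the constraint set is bounded [1,5,20]. Choo and Atkins [5] showed that boundedness is essential. Hoa, Phuong and Yen [11] then constructed problems with $m$ criteria and $m$ components, and asked whether more components can occur.

The number of components is finite [13], and an upper bound exponential in the numbers of criteria, variables and constraints is known [7, Remark 2.2]. Unboundedness of the components is studied in [9,10]. Hieu [7] disproved the bound $m$ for monotone affine vector variational inequalities, but pointed out that his examples leave the question for LFVOPs open. His recent connectedness theorem [8] concerns convex polynomial criteria.

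Huong, Yao and Yen [14] restated the conjecture in their study of Geoffrion's proper efficiency, where the recession cone of the constraint set is the main tool. In two of their examples with $m$ components [14, Examples 4.1 and 4.3], this cone is a single ray. This suggests counting components in terms of the recession cone.

Let $\chi(m,r)$ and $\chi^w(m,r)$ be the suprema of the numbers of components of the efficient and the weakly efficient solution set. They are taken over all LFVOPs with $m$ criteria whose constraint set contains no line and has a recession cone with $r$ extreme rays. For $m\ge2$ we obtain the following values.

| Case | $\chi^w(m,r)$ | $\chi(m,r)$ |
|---|---|---|
| $r=1$ | $m$ | $m$ |
| $r=2$ | $m+\lfloor m^2/2\rfloor$ | $4$ if $m=2$; $\infty$ if $m\ge4$ |
| $r\ge3,\ m=2$ | $4r-5$ | $4r-5$ |
| $r\ge3,\ m\ge3$ | $\infty$ | $\infty$ |

The one value we do not determine is $\chi(3,2)$, which is at least $7$. We also find both maxima for problems with a common denominator, the class considered in [14, Proposition 4.2].

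No regularity condition is imposed. In particular, denominators may be constant along directions of recession. A key step is the following structural result: if the constraint set is unbounded and contains no line, each component of the weakly efficient set contains a weakly efficient solution of a subproblem with at most as many criteria as the dimension of the recession cone. Subproblems are familiar from the study of Pareto reducibility [17], where they describe individual solutions.

Section 2 fixes notation and recalls known facts. Section 3 proves the upper bounds, and Sect. 4 constructs the extremal problems. Section 5 contains remarks and open questions.

## 2 Preliminaries

Let $K=\{x\in\mathbb R^n: Cx\le d\}$ be nonempty and contain no line. Its recession cone $0^+K=\{v:Cv\le0\}$ is then pointed. For $i\in I=\{1,\dots,m\}$ let
$$f_i(x)=\frac{a_i^Tx+\alpha_i}{b_i^Tx+\beta_i},$$
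with all denominators positive on $K$. We consider the problem
$$\text{(VP)}\qquad\text{Minimize } f(x)=(f_1(x),\dots,f_m(x))\ \text{ subject to } x\in K.$$

Vector inequalities are understood componentwise. A point $x\in K$ is *efficient* if no $y\in K$ has $f(y)\le f(x)$ and $f(y)\neq f(x)$. It is *weakly efficient* if no $y\in K$ has $f(y)<f(x)$. The solution sets are denoted by $E$ and $E^w$. For $\emptyset\ne J\subset I$, the weakly efficient set of the subproblem with criteria $f_i$, $i\in J$, is denoted by $E^w_J$. It is contained in $E^w$.

We homogenize the problem as in [2]. Write $z\in\mathbb R^{2m}$ as a list of $m$ *blocks* $z_i=(D_i(z),N_i(z))$, and put $D=(D_1,\dots,D_m)$, $N=(N_1,\dots,N_m)$. Define
$$\mathcal L(x,t)=\big(b_i^Tx+\beta_it,\ a_i^Tx+\alpha_it\big)_{i\in I},$$
$$\Gamma=\{\mathcal L(x,t):Cx\le td,\ t\ge0\},\qquad R=\{\mathcal L(v,0):v\in0^+K\}.$$
We write $\hat x=\mathcal L(x,1)$ for points of $K$, and $\hat v=\mathcal L(v,0)$ for directions of recession.

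A point of $\Gamma$ is called *finite* if it equals $t\hat x$ for some $t>0$ and $x\in K$. Every other point of $\Gamma$ lies in $R$, although $R$ may also contain finite points. The sum of a finite point and a point of $\Gamma$ is finite. One has $D\ge0$ on $\Gamma$, and $D>0$ at finite points.

Consider the skew-symmetric bilinear forms
$$\omega_i(z,w)=D_i(z)N_i(w)-N_i(z)D_i(w),\qquad \omega_\xi=\sum_{i\in I}\xi_i\omega_i .$$
For $x,y\in K$,
$$\omega_i(\hat x,\hat y)=D_i(\hat x)D_i(\hat y)\big(f_i(y)-f_i(x)\big).\tag{2.1}$$
Adding a constant to $f_i$, or multiplying its numerator and denominator by the same positive number, changes $\omega_i(\hat x,\hat y)$ only by a positive constant factor.

For a weight $\xi$ in the simplex $\Delta=\{\xi\in\mathbb R^m_+:\sum_i\xi_i=1\}$, define the closed convex sets
$$\Sigma(\xi)=\{z\in\Gamma:\omega_\xi(z,w)\ge0\ \ \forall w\in\Gamma\},\qquad S(\xi)=\{x\in K:\hat x\in\Sigma(\xi)\}.$$
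Thus $S(\xi)$ is the solution set of the variational inequality (2.1) of [14]; see also [20].

**Theorem 2.1** *The following facts are known.*

(a) ([4], [15, Theorem 8.1]) $E^w=\bigcup_{\xi\in\Delta}S(\xi)$ *and* $E=\bigcup_{\xi\in\operatorname{ri}\Delta}S(\xi)$.

(b) ([1,5,20]) *If $K$ is bounded, then $E$ and $E^w$ are nonempty and connected.*

(c) ([13]) *Both solution sets have finitely many components. Hence each component is relatively open and closed.*

Note also that $E^w$ is closed.

**Definition 2.2** For a component $Z$ of $E^w$, put $W(Z)=\{\xi\in\Delta:S(\xi)\cap Z\ne\emptyset\}$. The component is *inner* if $W(Z)\subset\operatorname{ri}\Delta$.

**Lemma 2.3**

(a) *$\Sigma(\xi)\ne\{0\}$ for every $\xi\in\Delta$.*

(b) *If $z\in\Sigma(\xi)$, then $\omega_\xi(z,\cdot)$ vanishes on the smallest face of $\Gamma$ containing $z$.*

(c) *If points $z^\ell\in\Gamma$ converge to $t\hat x$, where $t>0$ and $x\in K$, then there are $x^\ell\in K$ converging to $x$ such that $z^\ell$ is a positive multiple of $\hat x^\ell$ for large $\ell$.*

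(d) *If $\xi\in W(Z)$, then $S(\xi)\subset Z$. The sets $W(Z)$ are connected and pairwise disjoint.*

*Proof* (a) Write $\omega_\xi(z,w)=\langle Az,w\rangle$, and let $\Gamma^*$ be the positive dual cone. If $\Gamma\cap A^{-1}(\Gamma^*)=\{0\}$, polyhedral duality and $A^T=-A$ give $\Gamma^*-A\Gamma=\mathbb R^{2m}$. Hence $-D_1=\gamma-Az$ for some $\gamma\in\Gamma^*$ and $z\in\Gamma$. Then $Az=\gamma+D_1\in\Gamma^*$, so $z=0$ and $-D_1\in\Gamma^*$. This is impossible.

(b) The form is nonnegative on $\Gamma$ and vanishes at $z$.

(c) By Hoffman's error bound [12], the points $z^\ell$ have preimages under $\mathcal L$ in the cone $\{(y,\tau):Cy\le\tau d,\ \tau\ge0\}$ that converge to $(tx,t)$. Divide them by their last coordinates.

(d) Convexity of $S(\xi)$ gives the inclusion and the disjointness, as in [9, Lemma 4.1]. On $Z$, the map $x\mapsto\{\xi\in\Delta:x\in S(\xi)\}$ is upper semicontinuous with nonempty convex values. So its image is connected [19, Theorem 3.1]. $\square$

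## 3 Upper bounds for the number of components

We begin with two criteria. In this case the weight $(1-s,s)$ is identified with $s\in[0,1]$. For $0<s<1$, the form $\omega_s$ is nondegenerate on $\mathbb R^4$.

**Theorem 3.1** *Let $m=2$, and let the cone $R$ be generated by $r\ge1$ vectors. Denote by $k$ the number of inner components of $E^w$.*

(a) *One has $k=0$ if $r=1$, $k\le2$ if $r=2$, and $k\le4r-7$ if $r\ge3$.*

(b) *Suppose that $v^1,v^2$ generate $R$, and put $\kappa_i=\omega_i(v^1,v^2)$. Then $k=0$ if $\kappa_1\kappa_2>0$, and $k\le1$ if $\kappa_1\kappa_2=0$.*

(c) *Each of $E$ and $E^w$ has at most $k+2$ components.*

*Proof* Let $s<s'$, $z\in\Sigma(s)$ and $z'\in\Sigma(s')$. The affine function $\sigma\mapsto\omega_\sigma(z,z')$ is nonnegative at $s$ and nonpositive at $s'$. Therefore
$$\omega_1(z,z')\ge0\ge\omega_2(z,z'),\tag{3.1}$$
where the subscripts $1,2$ refer, as always, to the criteria.

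*Step 1: witnesses.* Let $Z$ be inner, and let $b$ be the left or the right endpoint of the interval $W(Z)$. Choose weights $\sigma_\ell\to b$ and unit vectors $y^\ell\in\Sigma(\sigma_\ell)$ as follows.

- If $b\notin W(Z)$, take $\sigma_\ell\in W(Z)$ and take $y^\ell$ finite.
- If $b\in W(Z)$, take $\sigma_\ell\notin W(Z)$ on the side in question, and use Lemma 2.3(a).

Passing to a subsequence, we have $y^\ell\to z\in\Sigma(b)$. We call $z$ a left or right *witness* of $Z$. It is not finite. Otherwise Lemma 2.3(c) and Theorem 2.1(c) would show that, for large $\ell$, the weights $b$ and $\sigma_\ell$ are both inside or both outside $W(Z)$.

Moreover, for some $x\in Z$, the witness lies in the smallest face of $\Gamma$ containing $\hat x$. In the first case this holds because $\Gamma$ has finitely many faces. In the second case, take $x'\in S(b)$ and observe that $\hat x'+z$ is a finite point of $\Sigma(b)$.

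Assume that $k\ge1$, and order the inner components $Z_1,\dots,Z_k$ by their weight intervals. Let $z^0$ be a left witness of $Z_1$ and $z^j$ a right witness of $Z_j$. Denote the corresponding endpoints by $s_0,\dots,s_k$. For $i<j$,
$$W(Z_j)\subset[s_i,s_j]\cap(0,1).\tag{3.2}$$
Given $s\in W(Z_j)$, the weights used to construct $z^i$ are eventually smaller than $s$, and those used for $z^j$ are eventually larger. Passing to the limit in (3.1), we get
$$\omega_1(z^i,\hat x)\ge0\ge\omega_1(z^j,\hat x),\qquad \omega_2(z^i,\hat x)\le0\le\omega_2(z^j,\hat x)\qquad(x\in Z_j).\tag{3.3}$$

*Step 2: the witnesses are distinct.* Suppose that $z^i=z^j=z$ with $i<j$, and take $x\in Z_j$. By (3.3), $z=(c_1\hat x_1,c_2\hat x_2)$ blockwise, with $c_1,c_2\ge0$. As $z$ is nonzero and not finite, $c_1\neq c_2$.

Let $c_1>c_2$. Since $z\in\Sigma(s_i)$ and $s_i<1$, we have $x\in S(\sigma)$ for
$$\sigma=\frac{s_ic_2}{(1-s_i)c_1+s_ic_2}.$$
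This number is zero or smaller than $s_i$, contrary to (3.2). If $c_2>c_1$, the inclusion $z\in\Sigma(s_j)$ similarly gives a weight of $x$ that is one or larger than $s_j$.

*Step 3: faces of the witnesses.* Let $F_j$ be the smallest face of $\Gamma$ containing $z^j$. If it contained a finite point, its relative interior point $z^j$ would be finite. So $F_j\subset R$, and $F_j$ is a face of $R$.

Take the point $x$ associated with $z^j$ in Step 1, and a weight $s\in(0,1)$ with $x\in S(s)$. The smallest face containing $\hat x$ contains $F_j$ properly and is annihilated by the nonzero form $\omega_s(\hat x,\cdot)$. Hence $\dim F_j\le2$. Furthermore,
$$\dim F_j=2\quad\Longrightarrow\quad \omega_s\text{ does not vanish identically on }F_j\times F_j.\tag{3.4}$$
Otherwise $\omega_s$ would vanish on the three-dimensional span of $F_j$ and $\hat x$, contradicting its nondegeneracy.

Two witnesses cannot have the same two-dimensional face. Indeed, suppose that $F_i=F_j$ has dimension two, with $i<j$. A skew form on a plane with a nonzero kernel is zero. By Lemma 2.3(b), both $\omega_{s_i}$ and $\omega_{s_j}$ therefore vanish on $F_j\times F_j$. By (3.2) so does $\omega_s$, contrary to (3.4).

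*Step 4: counting.* It follows that $k+1$ is at most the number of unit vectors in one-dimensional faces of $R$ plus the number of two-dimensional faces of $R$.

If $R$ is pointed, it is a cone over a polytope of dimension at most three with at most $r$ vertices. We are then counting vertices and edges. Their number is at most $1$ for $r=1$, at most $3$ for $r=2$, and, by Euler's formula, at most $r+(3r-6)$ for $r\ge3$. If the lineality space of $R$ is a line, it contains at least two generators, and the count is at most $2+(r-2)$. If the lineality space is larger, the count is at most $1$. This proves (a).

For (b), observe that if $(1-s)\kappa_1+s\kappa_2$ is positive, every point of $R\cap\Sigma(s)$ is a nonnegative multiple of $v^1$. If it is negative, the same holds with $v^2$. So $\kappa_1\kappa_2>0$ permits only one witness, which forces $k=0$.

If exactly one $\kappa_i$ vanishes, this observation applies to all weights except one endpoint of $[0,1]$. At most one $s_j$ equals that endpoint, so $k+1\le2$. If both vanish, (3.4) excludes two-dimensional faces, and again $k+1\le2$.

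*Step 5: proof of* (c). At most two components of $E^w$ are not inner. It remains to show that $E\cap Z$ is connected for each component $Z$ of $E^w$.

A point of $E^w\setminus E$ minimizes one criterion and is strictly improved in the other by another such minimizer. That minimizer also dominates all nearby points. Thus $E$ is closed. The sets $S(0)\cap E$ and $S(1)\cap E$ consist of lexicographic minimizers and are convex. Also, $S(0)\cap S(1)\subset E$.

Suppose that $E\cap Z$ splits into two disjoint nonempty closed sets. If $S(0)\subset Z$, attach it to the part it meets, or to either part if it meets neither. Do the same with $S(1)$. This disconnects $Z$, a contradiction. $\square$

We now turn to an arbitrary number of criteria.

**Lemma 3.2** *Suppose that $R$ is a linear image of a pointed polyhedral cone of dimension $k$. If $E^w$ has an inner component, then $m\le\max\{k,1\}$.*

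*Proof* We use induction on $m$. The case $m=1$ is trivial, and $m=2$ follows from Theorem 3.1(a). Let $m\ge3$, let $Z$ be inner, and suppose that $k\le m-1$.

*Step 1: multipliers.* For $x\in K$ put
$$M(x)=\{\eta\in\mathbb R^m:\omega_\eta(\hat x,w)\ge0\ \ \forall w\in\Gamma\}.$$
If $x\in Z$, this closed convex cone contains a vector $\xi>0$ but no nonzero boundary point of $\mathbb R^m_+$. If $\eta\in M(x)$ is not positive, some vector $\eta+t\xi$ with $t\ge0$ lies on that boundary, and hence is zero. Consequently,
$$M(x)\subset\operatorname{int}\mathbb R^m_+\cup\{0\},\quad\text{or } M(x)\text{ is a line spanned by a positive vector.}\tag{3.5}$$
In particular, a nonzero element of $M(x)$ with a nonnegative entry is positive.

*Step 2: slicing.* Fix $x\in Z$ and $i\in I$. Consider the problem with criteria $f_j$, $j\neq i$, on the polyhedron $K'=\{y\in K:f_i(y)=f_i(x)\}$. The point $x$ is efficient for it. Let $Z'$ be the component of its weakly efficient set that contains $x$.

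By linear programming duality, every weight of a point $y\in Z'$ extends to an element of $M(y)$. The missing $i$th entry is a multiplier of the added equation.

The set $Z'\cap Z$ is nonempty and closed in $Z'$. It is also open in $Z'$. To see this, let $y^\ell\in Z'$ converge to $y\in Z'\cap Z$, and normalize extended weights of $y^\ell$ to unit length. All their cluster points lie in $M(y)$, and are positive by (3.5). Hence $y^\ell\in E$, and then $y^\ell\in Z$, for large $\ell$. So $Z'\subset Z$, and (3.5) shows that $Z'$ is inner.

For the sliced problem, the role of $R$ is played by a coordinate projection of $\{v\in R:\omega_i(\hat x,v)=0\}$. If this set were smaller than $R$, it would be an image of a pointed cone of dimension at most $m-2$, contradicting the induction hypothesis. Thus
$$\omega_i(\hat x,v)=0\qquad(x\in Z,\ i\in I,\ v\in R).\tag{3.6}$$
Add constants to the criteria so that $f$ vanishes at some point of $Z$. Then $N=0$ on $R$, so $R$ is itself pointed. A second application of the induction hypothesis to the slice gives $\dim R=m-1$.

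*Step 3: choice of a face.* The pointed cone $\Gamma_0=\{z\in\Gamma:N(z)=0\}$ contains $R$ and has dimension $m-1$ or $m$. Its finite points come from the convex set $\{x\in K:f(x)=0\}$, which lies in $Z$.

If $\dim\Gamma_0=m-1$, put $\Phi=\Gamma_0$. Otherwise let $\Phi$ be a facet of $\Gamma_0$ not contained in the span of $R$. In both cases $\Phi$ contains a finite point, so there is $x\in Z$ with $\hat x\in\operatorname{ri}\Phi$. Rescale the blocks so that $D(\hat x)=(1,\dots,1)$. Then $\omega_i(\hat x,\cdot)=N_i$.

Choose $\nu\ne0$ such that $\langle\nu,D(\cdot)\rangle$ is nonnegative on $\Gamma_0$ and zero on $\Phi$. Then $\sum_i\nu_i=0$ and
$$\operatorname{span}\Phi=\{z:N(z)=0,\ \langle\nu,D(z)\rangle=0\}.\tag{3.7}$$

*Step 4: a nearby solution violating* (3.6). By Farkas' lemma, the polyhedron
$$P=\{\lambda\in\mathbb R^m:\langle\lambda,N(z)\rangle+\langle\nu,D(z)\rangle\ge0\ \ \forall z\in\Gamma\}$$
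is nonempty. It is the sum of a polytope and its recession cone $M(x)$.

Fix $j$ with $\nu_j\ne0$. By (3.5), for large $\rho$ the set $P\cap\{\lambda_j=\rho\}$ is nonempty and compact, and all coordinates of its points are at least $c\rho$, with $c>0$ independent of $\rho$. Let $\lambda$ maximize $\sum_i\nu_i\log\lambda_i$ on this set.

Describe $P$ by a fixed finite set of generators of $\Gamma$. The Karush–Kuhn–Tucker conditions give a nonnegative combination $w$ of active generators such that
$$\lambda_iN_i(w)=-\nu_i\quad(i\ne j),\qquad \langle\lambda,N(w)\rangle+\langle\nu,D(w)\rangle=0.$$
By Carathéodory's theorem, we may use only active generators whose images under $N$ are linearly independent. Then $\|w\|\le c'\|N(w)\|$, with $c'$ independent of $\rho$. Since $\sum_i\nu_i=0$, we also have
$$\rho N_j(w)=-\nu_j-\langle\nu,D(w)\rangle.$$
These relations give $\|w\|=O\big((1+\|w\|)/\rho\big)$. Hence $w\to0$ as $\rho\to\infty$.

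Define $z\in\mathbb R^{2m}$ by
$$N(z)=N(w),\qquad D_i(z)=1\quad(i\ne j),\qquad D_j(z)=1+\langle\nu,D(w)\rangle/\nu_j.$$
By (3.7), $z-w$ lies in the span of $\Phi$, and it tends to $\hat x\in\operatorname{ri}\Phi$. Thus $z\in\Gamma$ for large $\rho$, and $z\to\hat x$.

We have $\lambda_iN_i(z)=-\nu_iD_i(z)$ for every $i$. With $\xi_i=\lambda_i/D_i(z)>0$, this yields
$$\omega_\xi(z,\cdot)=\langle\lambda,N(\cdot)\rangle+\langle\nu,D(\cdot)\rangle\ge0\quad\text{on }\Gamma.$$
By Lemma 2.3(c) and Theorem 2.1, for large $\rho$ the point $z$ is a positive multiple of $\hat y$ for some $y\in Z$.

At least two entries $\nu_i$ are nonzero, and $N_i(z)\ne0$ for these indices. As $D(R)$ has dimension $m-1$, at most one $D_i$ vanishes identically on $R$. Therefore $\omega_i(z,v)=-N_i(z)D_i(v)\ne0$ for some $i$ and $v\in R$. This contradicts (3.6). $\square$

**Theorem 3.3** *If $K$ is unbounded and contains no line, every component $Z$ of $E^w$ contains an inner component of some $E^w_J$ with $|J|\le\dim0^+K$.*

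*Proof* Take a minimal $J$ such that $E^w_J$ meets $Z$. A component of $E^w_J$ meeting $Z$ is contained in $Z$, and it is inner by the minimality of $J$. Apply Lemma 3.2 to this subproblem. $\square$

**Theorem 3.4** *Suppose that $K$ contains no line.*

(a) *If $0^+K$ is a ray, then $E$ and $E^w$ have at most $m$ components.*

(b) *If $0^+K$ has two extreme rays, then $E^w$ has at most $m+\lfloor m^2/2\rfloor$ components.*

*Proof* The sets $E^w_{\{i\}}$ are convex. So Theorem 3.3 gives (a) for $E^w$.

For (b), let $v^1,v^2$ generate $0^+K$. Let $a,b,c$ count the indices for which $\omega_i(\hat v^1,\hat v^2)$ is positive, negative and zero, respectively. By Theorems 3.3 and 3.1, the number of components is at most
$$m+2ab+c(a+b)+\frac{c(c-1)}2\le m+\frac{(a+b+c)^2}2=m+\frac{m^2}2.$$

It remains to prove (a) for $E$. Write $K=Q+\mathbb R_+v$ with $Q$ a polytope. If $K'$ is obtained from $K$ by imposing upper bounds on some criteria, then the efficient set over $K'$ is $E\cap K'$. Put
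$$A_i=\{x\in E:\omega_i(\hat x,\hat v)>0\},\qquad A_0=E\setminus\bigcup_{i\in I}A_i.$$
For $x\in A_i$, the polyhedron $\{y\in K:f_i(y)\le f_i(x)\}$ is bounded. By Theorem 2.1(b), any two points of $A_i$ therefore lie in the same component of $E$. We may thus assume that there is $x^0\in A_0$, and that $f(x^0)=0$.

Each $x\in A_0$ has a positive weight, so $\omega_i(\hat x,\hat v)=0$ for all $i$. In particular, $N(\hat v)=0$. Let $J=\{i:D_i(\hat v)>0\}$. Then $A_i=\{x\in E:f_i(x)<0\}$ for $i\in J$, and $A_i=\emptyset$ for $i\in I\setminus J$. Also,
$$A_0=\{x\in E:f_i(x)=0\ \ \forall i\in J\}.$$

Consider $K_0=\{x\in K:f_i(x)\le0\ \ \forall i\in J\}$. If $x=y+\mu v\in K_0$ with $y\in Q$ and $\mu\ge0$, then $y\in K_0$ and $f(y)\le f(x)$. Hence $E\cap K_0\cap Q$ is the efficient set over the polytope $K_0\cap Q$, and is connected. Each point of $E\cap K_0$ is joined to it by a segment on which $f$ is constant. So $A_0$ also lies in one component.

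Suppose that $E$ has more than $m$ components. Then $J=I$, and $A_0,A_1,\dots,A_m$ are nonempty and lie in different components. Choose $i$ minimizing $\rho_i=D_i(\hat x^0)/D_i(\hat v)$.

On a segment from a point of $A_i$ to $x^0$, take points $p^\ell\to x^0$ with $f_i(p^\ell)<0$. Their sublevel sets are compact, so there are $x^\ell\in A_i$ with $f(x^\ell)\le f(p^\ell)$. For $j\ne i$ we have $f_j(x^\ell)\ge0$, because $x^\ell\notin A_j$.

Write $\hat x^\ell=\hat y^\ell+\mu_\ell\hat v$ with $y^\ell\in Q$, and replace $\hat v$ by $\hat x^0/\rho_i$. This preserves all numerators and the $i$th denominator, and decreases no denominator. So no criterion increases, and by efficiency none changes. We may therefore take $x^\ell$ in the compact set $\operatorname{conv}(Q\cup\{x^0\})$.

A cluster point $x^*$ of this sequence satisfies $f(x^*)\le0=f(x^0)$. Hence $f(x^*)=0$ and $x^*\in A_0$. This puts $A_0$ and $A_i$ in the same component, a contradiction. $\square$

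For a common denominator we use McMullen's upper bound theorem [16] in its dual form. A polytope in $\mathbb R^m$ defined by $m+r$ inequalities has at most
$$U(m,r)=\binom{r+\lfloor m/2\rfloor}{r}+\binom{r+\lceil m/2\rceil-1}{r}$$
vertices. Equality holds for the simple polytope polar to the cyclic $m$-polytope with $m+r$ vertices. The polyhedron $P$ below is of the type used in geometric duality [6].

**Theorem 3.5** *Let $m\ge2$, let $K$ contain no line, and let $0^+K$ have $r\ge1$ extreme rays. If all denominators coincide, then $E$ and $E^w$ have at most $U(m,r)-1$ components.*

*Proof* Let $T=\{\xi\in\Delta:\xi_i\ge\varepsilon\ \forall i\}$, where $0\le\varepsilon<1/m$. It suffices to bound the number of components of $S(T)=\bigcup_{\xi\in T}S(\xi)$. For $\varepsilon=0$ this set is $E^w$. For small $\varepsilon>0$ it is contained in $E$ and meets all its components.

By (2.1), $S(\xi)$ is the set of minimizers of $\langle\xi,f(\cdot)\rangle$. If nonempty, it is a face of $K$ and contains one of the vertices $x^1,\dots,x^q$ of $K$. Thus $T_0=\{\xi\in T:S(\xi)\ne\emptyset\}$ is covered by the closed sets $\{\xi\in T:x^k\in S(\xi)\}$. When two of these sets meet, the corresponding vertices lie in the same component of $S(T)$. So $S(T)$ has no more components than $T_0$.

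Let $v^1,\dots,v^r$ generate $0^+K$, and put
$$P=\{(\xi,b)\in T\times\mathbb R:\ bD_1(\hat v^j)\le\langle\xi,N(\hat v^j)\rangle,\ j=1,\dots,r\}.$$
A weight $\xi$ belongs to $T_0$ exactly when $(\xi,\min_k\langle\xi,f(x^k)\rangle)\in P$. Hence $T_0$ is the projection of the union of the convex sets
$$P_k=\{(\xi,b)\in P:b\ge\langle\xi,f(x^k)\rangle\}.$$

If all $D_1(\hat v^j)$ vanish, then $T_0$ is convex. Otherwise $b$ is bounded above on $P$, and each nonempty $P_k$ contains a vertex of $P$. So $T_0$ has at most as many components as $P$ has vertices.

The homogenization of a nonempty $P$ is a pointed cone in $\mathbb R^{m+1}$ defined by $m+r$ inequalities. Its extreme rays correspond to the vertices of $P$ and to the direction $(0,-1)$. Therefore $P$ has at most $U(m,r)-1$ vertices. $\square$

## 4 Further analysis

This section supplies the lower bounds in the following theorem. Its upper bounds are Theorems 3.1, 3.4 and 3.5.

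**Theorem 4.1** *For $m\ge2$ and $r\ge1$,*
$$\chi^w(m,r)=\begin{cases}m,&r=1,\\ m+\lfloor m^2/2\rfloor,&r=2,\\ 4r-5,&m=2,\ r\ge3,\\ \infty,&m\ge3,\ r\ge3.\end{cases}$$
*One has $\chi(m,r)=\chi^w(m,r)$ if $r\ne2$ or $m=2$. Moreover, $\chi(3,2)\ge7$, and $\chi(m,2)=\infty$ for $m\ge4$. Among problems with a common denominator, both maxima equal $U(m,r)-1$.*

Vectors $w^1,\dots,w^q,v^1,\dots,v^r\in\mathbb R^{2m}$ with $D>0$ define an LFVOP by
$$K=\Big\{x=(u,\mu)\in\mathbb R^q_+\times\mathbb R^r_+:\sum_ku_k=1\Big\},\qquad \hat x=\sum_ku_kw^k+\sum_j\mu_jv^j.\tag{4.1}$$
Its recession cone has exactly $r$ extreme rays.

Put $V=\operatorname{conv}\{v^1,\dots,v^r\}$ and
$$\Sigma_\infty(\xi)=\{z\in V:\omega_\xi(z,v^j)\ge0\ \ \forall j\}.$$
This set is nonempty, by the minimax theorem for symmetric zero-sum games.

**Lemma 4.2** *Let $D(v^j)>0$ for all $j$. Suppose that $\xi^k\in\operatorname{ri}\Delta$ and $w^k\in\mathbb R^{2m}$, $k=1,\dots,q$, satisfy*
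$$\Sigma_\infty(\xi^k)=\{z^k\},\qquad\omega_{\xi^k}(z^k,w^k)<0.$$
*Let $B$ be the set of $\xi\in\Delta$ for which some $z\in\Sigma_\infty(\xi)$ satisfies $\omega_\xi(z,w^k)>0$ for all $k$. Assume that the $\xi^k$ lie in different components of $\Delta\setminus B$. Then, after adding nonnegative multiples of $z^k$ to $w^k$ if necessary, both solution sets of* (4.1) *have at least $q$ components.*

*Proof* Such additions preserve the displayed conditions and can only enlarge $B$. So we may assume that $D(w^k)>0$.

If $\xi\in B$, the corresponding $z$ satisfies $\omega_\xi(\hat x,z)<0$ for every $x\in K$. Thus $S(\xi)=\emptyset$.

A nonzero point of $\Sigma(\xi^k)$ that is not finite would be a positive multiple of $z^k$, which is excluded by $w^k$. So $S(\xi^k)$ is a nonempty subset of $E$, by Lemma 2.3(a). By Lemma 2.3(d), these $q$ sets lie in different components of $E^w$, and hence of $E$. $\square$

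### 4.1 Problems with a common denominator

Take a cone in $\mathbb R^{m+1}$ over a simple $m$-polytope with $m+r$ facets and $U(m,r)$ vertices. Choose coordinates $(\xi,b)$ in which one extreme ray is generated by $(0,-1)$ and the $m$ facets through it are given by $\xi_i\ge0$. The other inequalities then read $b\le\langle\xi,y^j\rangle$, $j=1,\dots,r$.

Put $\psi(\xi)=\min_j\langle\xi,y^j\rangle$. The hypograph of $\psi$ over $\Delta$ has $q=U(m,r)-1$ vertices $(p^k,\psi(p^k))$. Each is exposed, so there is $c^k\in\mathbb R^m$ with $\langle\xi,c^k\rangle\ge\psi(\xi)$ on $\Delta$ and equality only at $p^k$.

In (4.1), use the blocks $v^j_i=(1,y^j_i)$ and $w^k_i=(1,c^k_i-\delta)$. By the proof of Theorem 3.5, the weights with $S(\xi)\ne\emptyset$ form the union of the sets
$$\{\xi\in\Delta:\langle\xi,c^k\rangle-\delta\le\psi(\xi)\}.$$
For small $\delta>0$ these are disjoint compact sets, each meeting $\operatorname{ri}\Delta$. By Lemma 2.3(d), both solution sets have at least $q$ components. Since $U(m,1)=m+1$, this also settles the case $r=1$ of Theorem 4.1.

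### 4.2 Two extreme rays

Let $\kappa_i=1$ for $a=\lfloor m/2\rfloor$ indices and $\kappa_i=-1$ for the other $b=m-a$ indices. Put $v^1_i=(1,0)$, $v^2_i=(1,\kappa_i)$ and $h(\xi)=\sum_i\kappa_i\xi_i$. Then $\Sigma_\infty(\xi)$ is $\{v^1\}$, $V$ or $\{v^2\}$ according as $h(\xi)$ is positive, zero or negative.

The polytopes $\Delta^\pm=\{\xi\in\Delta:\pm h(\xi)\ge0\}$ have $a+ab$ and $b+ab$ vertices. For a vertex $p$ of $\Delta^+$, choose a linear form $\varphi_p$ that is nonnegative on $\Delta^+$ and vanishes there only at $p$. The blocks $v^1_i,v^2_i$ are linearly independent, so there is a vector $w$ with
$$\omega_\xi(v^1,w)=\varphi_p(\xi)-\delta,\qquad\omega_\xi(v^2,w)=1\qquad(\xi\in\Delta).$$
Choose a vector for each vertex of $\Delta^-$ in the same way, interchanging $v^1$ and $v^2$.

For $0<\delta<1$, the midpoint of $V$ shows that $B$ contains all weights with $h=0$. On either side, $\Delta\setminus B$ consists of the corners $\{\varphi_p\le\delta\}$. For small $\delta$, the corners on the same side have disjoint closures. Each corner contains a positive weight with $h\ne0$ and $\varphi_p<\delta$. Lemma 4.2 gives at least $m+2ab=m+\lfloor m^2/2\rfloor$ components in both solution sets.

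**Example 4.3** On the set $K$ in (4.1), with $q=4$ and $r=2$, consider
$$f_1=\frac{-u_1+u_2+2u_3+5u_4+\mu_2}{1+3u_3+\mu_1+\mu_2},\qquad f_2=\frac{4u_1-2u_2-2u_4-\mu_2}{1+3u_2+\mu_1+\mu_2}.$$
The weights $s=\frac14,\frac12,\frac34$ belong to $B$, with $z=v^1,\frac12(v^1+v^2),v^2$, respectively. Lemma 4.2 applies to the weights $\frac1{10},\frac25,\frac35,\frac9{10}$. Together with Theorem 3.1, it shows that both solution sets have exactly four components.

### 4.3 Two criteria

Let $m=2$ and $r\ge3$. Call a set $T$ of one or three generators *active at* $s\in(0,1)$ if some combination $z$ of its members, with all coefficients positive, satisfies
$$\omega_s(z,v^j)=0\quad(v^j\in T),\qquad\omega_s(z,v^j)>0\quad(v^j\notin T).$$
For a triple we also require that $\omega_s$ does not vanish identically on $T\times T$. For $T=\{v^a,v^b,v^c\}$, the coefficients are then proportional to
$$\big(\omega_s(v^b,v^c),\ \omega_s(v^c,v^a),\ \omega_s(v^a,v^b)\big).\tag{4.2}$$
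Being active is therefore an open condition on the skew matrix $(\omega_s(v^a,v^b))_{a,b}$.

If $T$ is active at $s$, then $\Sigma_\infty(s)$ is a singleton. Indeed, any $z'\in\Sigma_\infty(s)$ satisfies $\omega_s(z,z')=0$. So $z'$ is supported on $T$, the form $\omega_s(z',\cdot)$ vanishes on $T$, and the coefficients of $z'$ are determined. It follows that at most one set is active at a given weight.

**Lemma 4.4** *There are $v^1,\dots,v^r\in\mathbb R^4$ with $D>0$ such that all $r$ singletons and at least $2r-5$ triples are active, each at some weight.*

*Proof* Associate with each generator the planar points
$$P_1=(D_2/D_1,\ N_1/D_1),\qquad P_2=(D_1/D_2,\ N_2/D_2).$$
Their first coordinates will be distinct for distinct generators. A pair of generators is an *$i$-edge* if the line through their points $P_i$ has positive slope and all other points $P_i$ lie strictly above it. Let $e_i$ be the number of $i$-edges.

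A *step of type 2* adds the generator $w=((\varepsilon,X),(1,-Y))$. First choose $\varepsilon>0$ so small that $P_1(w)=(1/\varepsilon,X/\varepsilon)$ is rightmost and $P_2(w)=(\varepsilon,-Y)$ is leftmost. Then choose $Y$ large, and finally $X$ large.

All old $1$-edges persist. For each $i$, the vector $w$ forms an $i$-edge with the old generator whose point $P_i$ is rightmost. Thus $e_1$ increases by at least one, and the new $e_2$ is at least one. The old active sets stay active, since $\omega_1(z,w)\to+\infty$ as $X\to\infty$ whenever $D_1(z)>0$. The singleton $\{w\}$ is active for $s$ near $1$, since $P_2(w)$ is lowest.

We claim that each old $2$-edge $\{v^a,v^b\}$ gives an active triple $\{v^a,v^b,w\}$. There are $\alpha>0$ and $c$ such that the form $g=N_2-cD_2-\alpha D_1$ vanishes at $v^a,v^b$ and is positive at the other old generators. We may assume $Y>-c$. Hence there is $\gamma>0$ such that $z=v^a+v^b+\gamma w$ satisfies $N_2(z)=cD_2(z)$.

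Put $\varphi=\gamma/(\alpha D_2(z))$, which does not depend on $X$, and define $s$ by $s/(1-s)=X\varphi$. As $X\to\infty$, the matrix of $\omega_s/((1-s)X)$ on the generators converges to the skew matrix $\Omega$ given by
$$\Omega(v,v')=\varphi\,\omega_2(v,v'),\qquad\Omega(v,w)=D_1(v)+\varphi\,\omega_2(v,w),$$
where $v,v'$ are old generators. Applying $\Omega$ to the coefficient vector of $z$, we obtain
$$\Omega(z,v)=\varphi D_2(z)\big(N_2(v)-cD_2(v)\big)-\gamma D_1(v)=\frac\gamma\alpha\,g(v).$$
Since $\Omega(z,z)=0$, also $\Omega(z,w)=0$. Finally, $\Omega(v^a,v^b)\ne0$. So the triple is active for $\Omega$, and by openness it is active for large $X$.

A *step of type 1* is obtained by interchanging the criteria. Start with one generator and alternate the two types. After the first step, $e_1,e_2\ge1$. The second step creates at least one active triple, and every later step creates at least two. This gives at least $1+2(r-3)=2r-5$ triples. $\square$

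After a small perturbation, we may assume in addition that:

- any set of at most four generators is linearly independent;
- for each $s$, at most one pair of distinct generators satisfies $\omega_s(v^a,v^b)=0$.

For each of our active sets $T$, fix a maximal open interval $I_T\subset(0,1)$ on which it is active. These intervals are disjoint.

Call $(s,z)$ a *wall* if $0<s<1$, the point $z\in\Sigma_\infty(s)$ is a combination of one or two generators with positive coefficients, and $\omega_s(z,\cdot)$ is positive at all other generators. Every endpoint $s\in(0,1)$ of an interval $I_T$ carries a wall, as we now check up to a normalization of $z$.

If $T=\{v^a\}$, then $\omega_s(v^a,v^b)=0$ for exactly one $b\ne a$. Take $z=v^a+\epsilon v^b$ with small $\epsilon>0$.

If $T$ is a triple, let $z_0$ be a limit of its solutions. The form $\omega_s(z_0,\cdot)$ vanishes on $T$, and by linear independence it is positive at the other generators. Since $T$ is not active at $s$, exactly one entry of (4.2) vanishes, say $\omega_s(v^a,v^b)$. Take $z=z_0+\epsilon v^a$, where $\epsilon$ is small and has the sign of $\omega_s(v^a,v^c)$.

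Choose one wall at each such endpoint, and a wall $(\sigma_a,v^a)$ with $\sigma_a\in I_{\{v^a\}}$ for each $a$. Let $\Lambda$ be the polyhedral cone generated by the forms $\omega_s(z,\cdot)$ of these walls. A nonzero form in $\Lambda$ vanishes at no more than two generators. So the form belonging to an active triple is not in $\Lambda$.

If $s^*$ is an endpoint of $I_{\{v^a\}}$, then $\omega_{s^*}(v^a,\cdot)\notin\Lambda$ as well. For $s^*\in\{0,1\}$ this holds because every wall form has positive coefficients of both $N_1$ and $N_2$. Otherwise the form vanishes at $v^a$ and at some $v^b$, $b\neq a$. A representation in $\Lambda$ could then use only walls $(s^*,z)$ with $z$ strictly between $v^a$ and $v^b$. This contradicts the nondegeneracy of $\omega_{s^*}$.

We can therefore select one weight in each triple interval, and two in each $I_{\{v^a\}}$ on opposite sides of $\sigma_a$, whose forms lie outside $\Lambda$. These $(2r-5)+2r$ weights are separated from one another by wall weights.

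For each selected weight, Farkas' lemma gives a vector $w^k$ at which its form is negative and all wall forms are nonnegative. Adding a small positive multiple of $\sum_jv^j$ makes the wall forms positive. All wall weights then belong to $B$, and Lemma 4.2 gives at least $4r-5$ components in both solution sets.

### 4.4 Cases without a finite bound

Repeating a criterion changes neither solution set. So it suffices to treat the smallest $m$ in each case. The integer $q\ge1$ below is arbitrary.

**Example 4.5** ($m=3$, $r\ge3$) For $t\in\Delta$ put $z(t)=((t_2,t_3),(t_3,t_1),(t_1,t_2))$. Then
$$\omega_\xi(z(t),z(t'))=\det(\xi,t,t').$$
Let $G\subset\{t\in\operatorname{ri}\Delta:t_3\ge\frac12\}$ be a convex $r$-gon with one side on the line $t_3=\frac12$. Let the $v^j$ be the images of its vertices, so that $V=z(G)$.

Suppose that $z(t)\in\Sigma_\infty(\xi)$ and that $\omega_\xi(z(t),\cdot)$ vanishes at a relative interior point of $V$. Then $\det(\xi,t,\cdot)$ vanishes identically, so $t=\xi$. In particular, $\Sigma_\infty(\xi)=\{z(\xi)\}$ for $\xi\in\operatorname{ri}G$.

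Choose distinct points $p^k=\frac12(a_k,b_k,1)$, $k=1,\dots,q$, on the distinguished side. Here $a_k+b_k=1$. By the Cauchy–Schwarz inequality,
$$\frac{a_k^2}{t_1}+\frac{b_k^2}{t_2}\ge\frac1{t_1+t_2}\ge\frac1{t_3}\qquad(t\in G),$$
with equality throughout only at $p^k$. Define $w^k$ by $D(w^k)=0$ and $N(w^k)=(-1-\delta,a_k^2,b_k^2)$. Then
$$g_k(t):=\omega_t(z(t),w^k)=t_1t_2t_3\Big(\frac{a_k^2}{t_1}+\frac{b_k^2}{t_2}-\frac{1+\delta}{t_3}\Big).$$
For small $\delta>0$, the compact sets $G_k=\{t\in G:g_k(t)\le0\}$ have pairwise disjoint open neighborhoods $O_k$ in $\Delta$. Pick $\xi^k\in\operatorname{ri}G$ with $g_k(\xi^k)<0$.

Form the set $B$ with the vectors $w^k+\theta z(\xi^k)$. We claim that $\Delta\setminus B\subset\bigcup_kO_k$ for large $\theta$. Otherwise, along a sequence $\theta\to\infty$, there are weights $\xi_\theta$ outside this union, points $z(t_\theta)\in\Sigma_\infty(\xi_\theta)$ and a fixed $k$ such that
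$$\omega_{\xi_\theta}(z(t_\theta),w^k)+\theta\,\omega_{\xi_\theta}(z(t_\theta),z(\xi^k))\le0.$$
The first term is bounded and the second is nonnegative. So a cluster point $(\xi,t)$ satisfies $\omega_\xi(z(t),z(\xi^k))=0$ and $\omega_\xi(z(t),w^k)\le0$. Hence $t=\xi\in G_k$, a contradiction.

By Lemma 4.2, both $E$ and $E^w$ have at least $q$ components.

**Example 4.6** ($m=4$, $r=2$) Take $0<a_1<\dots<a_q<1$, and use (4.1) with the vectors
$$\begin{aligned}
v^1&=((1,0),(1,0),(1,0),(1,0)),\\
v^2&=((1,1),(1,1),(1,-1),(1,0)),\\
w^0&=((1,\tfrac12),(1,\tfrac12),(1,-\tfrac12),(2,0)),\\
w^k&=\big((1,a_k),\ 2(1,a_k),\ (2-a_k)(1,-a_k),\ (1,-1)\big),\qquad k=1,\dots,q.
\end{aligned}$$
Put $z_\tau=(1-\tau)v^1+\tau v^2$.

A point with $0<u_0<1$ is not efficient. Indeed, replacing $w^0$ by $z_{1/2}$ preserves $f_1,f_2,f_3$ and decreases the negative value of $f_4$. Hence $E\cap\{u_0=1\}$ is open and closed in $E$.

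If $u_0=1$, the first three blocks of $\hat x$ are a common positive multiple of those of $z_\tau$, where
$$\tau=\frac{1/2+\mu_2}{1+\mu_1+\mu_2}$$
takes every value in $(0,1)$. The form $\omega_4(\hat x,\cdot)$ vanishes at $v^1,v^2,w^0$ and is negative at $w^1,\dots,w^q$.

For a positive weight $\xi$ of $x$, the inequalities at $v^1$ and $v^2$ force $(\xi_1,\xi_2,\xi_3)$ to be proportional to $(\sigma,1-\sigma,1)$ with $0<\sigma<1$. For $\eta=(\sigma,1-\sigma,1,0)$, the form $\omega_\eta(z_\tau,\cdot)$ vanishes at $v^1,v^2,w^0$, and
$$\omega_\eta(z_\tau,w^k)=(\sigma-a_k)(\tau-a_k)\qquad(k\ge1).$$
So $x$ is not efficient if $\tau$ equals some $a_k$. Otherwise $x$ is efficient: take $\sigma=\tau$ and a small $\xi_4>0$.

Since $\tau$ depends continuously on $x$, the set $E$ has at least $q+1$ components. By Theorem 3.4, $E^w$ has at most $12$.

This completes the proof of Theorem 4.1.

## 5 Concluding remarks and open questions

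The conjectured bound $m$ holds when the recession cone is a ray. Thus Examples 4.1 and 4.3 of [14] are extremal in their class. A second extreme ray already allows quadratically many components of $E^w$.

The additional components are not caused by improperly efficient solutions. In every problem (4.1), the ratios of the denominators are bounded on $K$. For a positive weight $\xi$ and $x\in S(\xi)$, formula (2.1) then bounds the gain-to-loss ratios at $x$, by the argument of Chew and Choo [3]. So all efficient solutions in our examples are properly efficient in Geoffrion's sense.

The following questions remain open.

**(Q1)** *Is $\chi(3,2)=7$?*

**(Q2)** *What are the sharp bounds for the higher Betti numbers of $E^w$ when $r\le2$, or when the denominators coincide?*

**(Q3)** *Which patterns of equalities among the denominators guarantee a finite bound depending only on $m$ and $r$?*

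## References

1. Benoist, J.: Connectedness of the efficient set for strictly quasiconcave sets. J. Optim. Theory Appl. **96**, 627–654 (1998)
2. Charnes, A., Cooper, W.W.: Programming with linear fractional functionals. Naval Res. Logist. Q. **9**, 181–186 (1962)
3. Chew, K.L., Choo, E.U.: Pseudolinearity and efficiency. Math. Program. **28**, 226–239 (1984)
4. Choo, E.U., Atkins, D.R.: Bicriteria linear fractional programming. J. Optim. Theory Appl. **36**, 203–220 (1982)
5. Choo, E.U., Atkins, D.R.: Connectedness in multiple linear fractional programming. Manag. Sci. **29**, 250–255 (1983)
6. Heyde, F., Löhne, A.: Geometric duality in multiple objective linear programming. SIAM J. Optim. **19**, 836–845 (2008)
7. Hieu, V.T.: Numbers of the connected components of the solution sets of monotone affine vector variational inequalities. arXiv:1803.00198 (2018)
8. Hieu, V.T.: A connectedness result for convex polynomial multi-objective optimization without boundedness. arXiv:2610.01029 (2026)
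9. Hieu, V.T., Köbis, E.A.S., Köbis, M.A., Schmölling, P.H.: Unboundedness of the images of set-valued mappings having closed graphs: application to vector optimization. J. Glob. Optim. **91**, 217–234 (2025)
10. Hoa, T.N., Huy, N.Q., Phuong, T.D., Yen, N.D.: Unbounded components in the solution sets of strictly quasiconcave vector maximization problems. J. Glob. Optim. **37**, 1–10 (2007)
11. Hoa, T.N., Phuong, T.D., Yen, N.D.: Linear fractional vector optimization problems with many components in the solution sets. J. Ind. Manag. Optim. **1**, 477–486 (2005)
12. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
13. Huong, N.T.T., Yao, J.-C., Yen, N.D.: Connectedness structure of the solution sets of vector variational inequalities. Optimization **66**, 889–901 (2017)
14. Huong, N.T.T., Yao, J.-C., Yen, N.D.: Geoffrion's proper efficiency in linear fractional vector optimization with unbounded constraint sets. J. Glob. Optim. (2020). https://doi.org/10.1007/s10898-020-00927-7
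15. Lee, G.M., Tam, N.N., Yen, N.D.: Quadratic Programming and Affine Variational Inequalities: A Qualitative Study. Springer, New York (2005)
16. McMullen, P.: The maximum numbers of faces of a convex polytope. Mathematika **17**, 179–184 (1970)
17. Popovici, N.: Pareto reducible multicriteria optimization problems. Optimization **54**, 253–263 (2005)
18. Steuer, R.E.: Multiple Criteria Optimization: Theory, Computation and Application. Wiley, New York (1986)
19. Warburton, A.R.: Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives. J. Optim. Theory Appl. **40**, 537–557 (1983)
20. Yen, N.D., Phuong, T.D.: Connectedness and stability of the solution sets in linear fractional vector optimization problems. In: Giannessi, F. (ed.) Vector Variational Inequalities and Vector Equilibria, pp. 479–489. Kluwer, Dordrecht (2000)
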